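\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\term}[2]{#1\mathbin{:_{#2}}}
\newcommand{\cs}{\mathcal{CS}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ver}{\mathsf{ver}}
\newcommand{\con}{\mathsf{con}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\go}{\mathsf{o}}
\newcommand{\gh}{\mathsf{h}}
\newcommand{\gv}{\mathsf{v}}
\newcommand{\PT}{\ensuremath{\mathsf{P}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\EXP}{\ensuremath{\mathsf{EXP}}}
\newcommand{\NEXP}{\ensuremath{\mathsf{NEXP}}}
\newcommand{\jd}{\ensuremath{\mathsf{JD}}}
\newcommand{\jdf}{\ensuremath{\mathsf{JD4}}}

\title{Undecidability in Multiagent Justification Logic Under Partly Known Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
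\maketitle

\begin{abstract}
The standard complexity bounds for justification logics with the consistency axiom require an axiomatically appropriate constant specification. In the multi-agent family of Achilleos, this gives every consistent agent a justification for every axiom that describes how the agents interact.

We ask what happens when agents may lack justifications for some interaction schemes, while keeping them for all other axioms. For schematic constant specifications of this kind we give a sound and complete semantics. We show that derivability is undecidable for a logic of four agents, and for a logic of five agents of which only two are required to be consistent. The number two is optimal: with at most one consistent agent and a specification in \PT, the consistency of a formula can be decided in \NEXP, and a two-agent logic attains this bound. Under the same assumptions, the single-agent logic \jdf\ is \PSPACE-complete when no constant justifies positive introspection.
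\end{abstract}

\section{Introduction}

Justification Logic, which began with Artemov's Logic of Proofs, records the reasons for a belief: the formula $\term{t}{i}\phi$ says that the term $t$ justifies $\phi$ for agent $i$. An agent is not automatically credited with the axioms of the logic. A \emph{constant specification} lists the axioms for which it has a justification, and is called \emph{axiomatically appropriate} if it lists them all. See \cite{Art08} for a survey and \cite{Kuz08} for decidability and complexity.

Generalizing the two-agent systems of Yavorskaya \cite{Yav08}, Achilleos \cite{Ach14} defined the logics $(J^n_{D,F,V,C})_\cs$. They have $n$ agents, of which those in $D$ are consistent and those in $F$ are factive. The relation $V$ says who can verify whose justifications, and $C$ says whose justifications convert to whose. Satisfiability for the usual single-agent logics is in $\Sigma_2^p$ \cite{Kuz00,Kuz08,AchJD4}, but he found \PSPACE-complete logics of two agents and an \EXP-complete logic of three. He later added a \NEXP-hard member of the family \cite{Ach15}. The general upper bound stated in these papers is \NEXP, for schematic specifications in \PT\ that are axiomatically appropriate for the agents in $D$.\footnote{We use neither this bound nor the small model property from which it is derived.}

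For one agent, axiomatic appropriateness looks like a technical convenience. It appears as a side condition in the decidability theorems for \jd\ and \jdf\ \cite{Kuz08,Stu15}. For several agents it is a substantial assumption. That agent 2 can check the evidence of agent 1 is a fact about a particular group, and agent 3 may reason perfectly well without having been told of it. In Modal Logic, Necessitation makes every interaction axiom common knowledge. The logics of \cite{Ach14} can instead let an interaction hold while some agents are ignorant of it. \emph{How hard do these logics become when the agents know only part of how they interact?}

To isolate the question, we assume that the specification is schematic and that every agent has constants for all axioms other than Verification and Conversion. We call such specifications \emph{locally appropriate}. Every agent then commands classical logic, so nothing depends on the choice of propositional axioms. Throughout, ``satisfiable'' is equivalent to ``consistent''. For locally appropriate specifications in \PT\ we prove the following.
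\begin{itemize}
\item There is an undecidable logic with four agents and no conversions, and an undecidable logic with five agents and $|D|=2$ (theorem \ref{thm:undec}).
\item If $|D\setminus F|\le 1$, then satisfiability is in \NEXP, whatever the interactions are and whoever knows them (theorem \ref{thm:nexp}). So two is the least number of consistent agents that allows undecidability.
\item A logic with two agents and $|D|=1$ is \NEXP-complete (theorem \ref{thm:two}).
\item \jdf\ without a constant for positive introspection is \PSPACE-complete (theorem \ref{thm:one}). With such a constant it is in $\Sigma_2^p$ \cite{AchJD4}.
\end{itemize}

Kuznets \cite{Kuz05} showed that a decidable constant specification can give an undecidable logic, by coding a hard problem into a specification that is not schematic. Our specifications need only finitely many constants, one for each scheme. In the four-agent logic every agent can verify every agent, and each of them knows two of the sixteen Verification schemes. If they knew all sixteen, the logic would fall under the $\Sigma_2^p$ criterion of \cite[section 3.3]{Ach14}.

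Section \ref{sec:logic} presents the logics, their semantics and a version of the $*$-calculus. Section \ref{sec:upper} gives the decision procedure for one consistent agent. Section \ref{sec:jumps} treats the particular logics. The undecidability proof there needs only sections \ref{sec:syntax} and \ref{sec:semantics}.

\section{Multiagent Justification Logic with Partly Known Interactions}\label{sec:logic}

The syntax and the logics are those of \cite{Ach14}. The models and the $*$-calculus have to be modified, because an agent may now consider possible a world where an interaction fails.

\subsection{Syntax}\label{sec:syntax}

Let $[n]=\{1,\dots,n\}$, $D,F\subseteq[n]$ and $V,C\subseteq[n]^2$. Terms and formulas are given by
\[ t::= c\mid x\mid [t+t]\mid[t\cdot t]\mid\, !t, \qquad \phi::=p\mid\bot\mid\phi\to\phi\mid\term{t}{i}\phi, \]
where $c$ is a constant, $x$ a justification variable, $p$ a propositional variable and $i\in[n]$. The other connectives are abbreviations. Products and conjunctions associate to the left, and $\sub(\phi)$ is the set of subformulas of $\phi$. A scheme has metavariables for terms and formulas, while its agents are fixed. The \emph{basic schemes} are:
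\begin{description}
\item[Propositional Axioms:] a finite complete set of classical schemes;
\item[Application:] $\term{s}{i}(\phi\to\psi)\to(\term{t}{i}\phi\to\term{[s\cdot t]}{i}\psi)$, for $i\in[n]$;
\item[Concatenation:] $\term{s}{i}\phi\to\term{[s+t]}{i}\phi$ and $\term{s}{i}\phi\to\term{[t+s]}{i}\phi$, for $i\in[n]$;
\item[Factivity:] $\term{t}{i}\phi\to\phi$, for $i\in F$;
\item[Consistency:] $\term{t}{i}\bot\to\bot$, for $i\in D$.
\end{description}
The set $I$ of \emph{interaction schemes} consists of:
\begin{description}
\item[Verification, $\ver(i,j)$:] $\term{t}{i}\phi\to\term{!t}{j}\term{t}{i}\phi$, for $(i,j)\in V$;
\item[Conversion, $\con(i,j)$:] $\term{t}{i}\phi\to\term{t}{j}\phi$, for $(i,j)\in C$.
\end{description}
An axiom is an instance of a scheme of either kind. A constant specification $\cs$ is a set of formulas $\term{c}{i}A$, where $A$ is an axiom. Its closure $cl_n(\cs)$ is the least superset that contains $\term{!t}{j}\term{t}{i}\phi$, for all $j\in[n]$, whenever it contains $\term{t}{i}\phi$. The theorems of $\J=(J^n_{D,F,V,C})_\cs$ are obtained by modus ponens from the axioms and $cl_n(\cs)$. A formula is \emph{consistent} if its negation is not a theorem.

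We say that $c$ \emph{justifies a scheme for $i$} if $\term{c}{i}A\in\cs$ for all its instances $A$. The specification is \emph{schematic} if, whenever $\term{c}{i}A\in\cs$, the axiom $A$ is an instance of a scheme that $c$ justifies for $i$.

\begin{definition}
A constant specification is \emph{locally appropriate} if it is schematic and every basic scheme is justified for every agent by some constant. We write $K_i$ for the set of interaction schemes that some constant justifies for $i$.
\end{definition}

All specifications from here on are locally appropriate. Note that every interaction axiom remains an axiom of $\J$, whatever the sets $K_i$ are. In complexity statements the logic is fixed and the input is a formula. If $\cs\in\PT$, we can list the schemes that $c$ justifies for $i$ in polynomial time, by testing for each scheme an instance with distinct variables in place of its metavariables.

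\subsection{Semantics}\label{sec:semantics}

We take the Fitting models \cite{Fit05} of \cite{Ach14} and record at each world the interactions that are in force there. Worlds at which laws of the logic fail go back to Kripke \cite{Kri65}, and were used for Justification Logic in another form by Lehmann and Studer \cite{LS19}.

A \emph{frame} is a triple $(W,(R_i)_{i\in[n]},K)$, with $R_i\subseteq W^2$ and $K:W\to2^I$, such that:
\begin{description}
\item[(F1)] $R_i$ is reflexive for $i\in F$ and serial for $i\in D$;
\item[(F2)] if $\ver(i,j)\in K(u)$ and $uR_jvR_iw$, then $uR_iw$;
\item[(F3)] if $\con(i,j)\in K(u)$ and $uR_jv$, then $uR_iv$;
\item[(F4)] if $uR_iv$, then $K_i\subseteq K(v)$.
\end{description}
A world $u$ is \emph{normal} if $K(u)=I$. A \emph{model} adds to a frame a valuation of the propositional variables and evidence sets $\A_i(t,\phi)\subseteq W$, subject to the following closure conditions:
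\begin{description}
\item[(Ax)] $\A_i(t,\phi)=W$ if $\term{t}{i}\phi\in cl_n(\cs)$;
\item[(App)] $\A_i(s,\phi\to\psi)\cap\A_i(t,\phi)\subseteq\A_i(s\cdot t,\psi)$;
\item[(Sum)] $\A_i(s,\phi)\cup\A_i(t,\phi)\subseteq\A_i(s+t,\phi)$;
\item[(Ver)] if $\ver(i,j)\in K(u)$ and $u\in\A_i(t,\phi)$, then $u\in\A_j(!t,\term{t}{i}\phi)$;
\item[(Dis)] if $\ver(i,j)\in K(u)$, $u\in\A_i(t,\phi)$ and $uR_jv$, then $v\in\A_i(t,\phi)$;
\item[(Con)] if $\con(i,j)\in K(u)$ and $u\in\A_i(t,\phi)$, then $u\in\A_j(t,\phi)$.
\end{description}
The connectives are classical at every world. We put $u\models\term{t}{i}\phi$ iff $u\in\A_i(t,\phi)$ and $v\models\phi$ whenever $uR_iv$. A formula is \emph{satisfiable} if it is true at a \emph{normal} world of some model.

\begin{proposition}\label{prp:complete}
\begin{enumerate}
\item At each world $u$ of a model, the basic axioms, the members of $cl_n(\cs)$ and all instances of the schemes in $K(u)$ are true.
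\item A formula is satisfiable if and only if it is consistent.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The basic axioms follow from (F1), (App) and (Sum). Let $u\models\term{t}{i}\phi$. If $\con(i,j)\in K(u)$, then $u\models\term{t}{j}\phi$ by (Con) and (F3). If $\ver(i,j)\in K(u)$, then all $R_j$-successors of $u$ satisfy $\term{t}{i}\phi$ by (Dis) and (F2), so $u\models\term{!t}{j}\term{t}{i}\phi$ by (Ver).

If $\term{c}{i}A\in\cs$, then $A$ is basic or is an instance of a scheme in $K_i$. By (F4) it is true at all $R_i$-successors of any world, so $\term{c}{i}A$ is true everywhere by (Ax). The rest of $cl_n(\cs)$ follows by induction.

2. By part 1, theorems are true at normal worlds, so satisfiable formulas are consistent. For the converse, let $\mathit{Bas}$ consist of the basic axioms and $cl_n(\cs)$. As worlds take the maximal sets $\Gamma\supseteq\mathit{Bas}$ from which modus ponens does not derive $\bot$. Let $\Gamma^i=\{\phi\mid\term{t}{i}\phi\in\Gamma\text{ for some }t\}$, and put
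\[ \Gamma R_i\Gamma'\iff\Gamma^i\subseteq\Gamma',\qquad \Gamma\in\A_i(t,\phi)\iff\term{t}{i}\phi\in\Gamma. \]
Let $K(\Gamma)$ be the set of interaction schemes all of whose instances are in $\Gamma$, and let $p$ be true at $\Gamma$ iff $p\in\Gamma$.

The set $\Gamma^i$ contains $\mathit{Bas}$, by local appropriateness and the definition of $cl_n(\cs)$. It is closed under modus ponens by Application. If $i\in D$, it omits $\bot$ and therefore extends to a world. If $i\in F$, then $\Gamma^i\subseteq\Gamma$. This proves (F1). If $\ver(i,j)\in K(\Gamma)$ and $\Gamma R_j\Gamma'$, then every formula $\term{t}{i}\phi$ of $\Gamma$ lies in $\Gamma^j\subseteq\Gamma'$, which gives (F2) and (Dis). If $\con(i,j)\in K(\Gamma)$, then $\Gamma^i\subseteq\Gamma^j$, which gives (F3). All instances of the schemes in $K_i$ lie in $\Gamma^i$, which gives (F4). The other closure conditions restate formulas that belong to $\Gamma$.

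By induction, $\Gamma\models\phi$ iff $\phi\in\Gamma$. Indeed, if $\term{t}{i}\psi\in\Gamma$, then the evidence is present and $\psi$ belongs to all $R_i$-successors; otherwise the evidence is absent. Finally, a consistent formula belongs to a maximal $\J$-consistent set, and such a set is a normal world.
\qed\end{proof}

\subsection{The $*$-calculus}

Over a given frame, write $u\,*_i(t,\psi)$ for the assertion $u\in\A_i(t,\psi)$, and read the six closure conditions as axioms and rules for such expressions. This is the $*$-calculus of the frame. The expressions derivable from a set of hypotheses form the least evidence function that contains the hypotheses.

We call $(t,\psi)$ the \emph{pair} of the expression $u\,*_i(t,\psi)$. The expression is a \emph{$\phi$-expression} if $\term{t}{i}\psi\in\sub(\phi)$. The next lemma is the unification argument of \cite{Kuz00,Kru06}, in a form that does not depend on the frame. Formulas are stored as directed acyclic graphs.

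\begin{lemma}\label{lem:shapes}
Let $\cs\in\PT$. For every $\phi$ there are sets of pairs $\Phi_\sigma$, indexed by strings $\sigma$ of length polynomial in $|\phi|$ and computable from $\phi$ and $\sigma$ in polynomial time, with the following property. If, over any frame, a $\phi$-expression is derivable from a set of $\phi$-expressions, then it has such a derivation all of whose pairs lie in one set $\Phi_\sigma$.
\end{lemma}

\begin{proof}
Take a derivation tree for $u\,*_i(t,\psi)$. The rules (Con) and (Dis) do not change the pair. After contracting these steps, we are left with a subtree of the syntax tree of $t$ that carries one formula at each node. The \emph{shape} $\sigma$ of the derivation records:
\begin{itemize}
\item the subformula $\term{t}{i}\psi$, this subtree, and the rule used at each node;
\item at each use of (Ver), the agent of the premise;
\item at each hypothesis, the corresponding subformula of $\phi$;
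\item at each use of (Ax), the sequence of agents in the relevant member of $cl_n(\cs)$ and, if that member comes from $\term{c}{j}A\in\cs$, a scheme that has $A$ as an instance and that $c$ justifies for $j$.
\end{itemize}
A shape has polynomial length. Introduce a formula unknown for each node and a fresh copy of each recorded scheme. The conclusion, the rules and the leaves then impose a first-order unification problem of polynomial size, which depends only on $\sigma$. The given derivation solves it.

Substituting any other ground solution gives again a derivation, with the same worlds, agents, hypotheses and conclusion. This is because the side conditions of (Ver), (Dis) and (Con) mention only worlds and agents, and $\cs$ is schematic. So for each solvable shape compute a most general unifier, replace its remaining unknowns by $\bot$ or by a fixed term, and let $\Phi_\sigma$ be the set of resulting pairs. For other strings let $\Phi_\sigma=\emptyset$.
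\qed\end{proof}

\section{One Consistent Agent}\label{sec:upper}

In this section, until the proof of theorem \ref{thm:nexp}, we assume that $D\setminus F=\{d\}$. We show that one frame, on the natural numbers, then suffices for all formulas, and that it is eventually periodic.

\subsection{The Least Frame}

Let $\N=(\nat,(R_i)_{i\in[n]},K)$ be the least structure that satisfies (F2)--(F4) and has $K(0)=I$, $kR_d(k+1)$ for all $k$, and $kR_ik$ for all $k$ and all $i\in F$. It exists because these are closure conditions, and it is a frame. Its edges never go backwards: $kR_il$ implies $k\le l$.

\begin{lemma}\label{lem:least}
Let $w_0R_dw_1R_dw_2\cdots$ be a path in some frame, where $w_0$ is normal. Then $K(k)\subseteq K(w_k)$, and $kR_il$ implies $w_kR_iw_l$.
\end{lemma}

\begin{proof}
Pull the frame back along $k\mapsto w_k$. The result satisfies all the conditions that define $\N$, so it contains $\N$.
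\qed\end{proof}

\begin{lemma}\label{lem:periodic}
There are numbers $1\le m\le m'$ and $\rho\ge1$, and sets $\Delta_i\subseteq\nat$, such that:
\begin{enumerate}
\item $K(k)=K(m)$ for all $k\ge m$;
\item if $m\le k\le l$, then $kR_il$ iff $l-k\in\Delta_i$;
\item $\Delta_i\setminus\{0\}$ is $\emptyset$, $\{1\}$, or the set of all positive integers;
\item if $k<m$ and $l\ge m'$, then $kR_il$ iff $kR_i(l+\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Add the loop $(0,0)$ to every relation of $\N$. The result is still a frame, since $0$ is normal and no edge enters $0$ from another world. Lemma \ref{lem:least}, applied to the path $0,0,1,2,\dots$ in this frame, gives $K(k+1)\subseteq K(k)$. As $I$ is finite, $K$ is constant from some $m\geq 1$ on.

2. Each edge $(k,l)$ is generated from the initial edges by applications of (F2) and (F3) inside the interval $[k,l]$. So the claim holds for the least sets $\Delta_i$ such that $1\in\Delta_d$, $0\in\Delta_i$ for $i\in F$, and
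\[ \Delta_j\subseteq\Delta_i\ \text{ if }\con(i,j)\in K(m),\qquad \Delta_j+\Delta_i\subseteq\Delta_i\ \text{ if }\ver(i,j)\in K(m). \]

3. We show by induction on the generation of $a\in\Delta_i$ that $a\ge1$ implies $1\in\Delta_i$, and that $a\ge2$ implies that $\Delta_i$ contains all positive integers. Only the last rule needs attention. Let $a=a_1+a_2$, with $a_1\in\Delta_j$ and $a_2\in\Delta_i$. If $a_1=0$, the induction hypothesis for $a_2$ applies. Otherwise $1\in\Delta_j$, so $\Delta_i$ is closed under successor. It also contains $0$ or $1$, by the hypothesis for $a_2$.

4. For $k<m$, let $S_{k,i}=\{l\ge m\mid kR_il\}$. These finitely many sets are the least solution of the following system:
\begin{align*}
S_{m-1,d}&\supseteq\{m\};\\
S_{k,i}&\supseteq S_{k,j} &&\text{if }\con(i,j)\in K(k);\\
S_{k,i}&\supseteq S_{k',i} &&\text{if }\ver(i,j)\in K(k),\ kR_jk'\text{ and }k'<m;\\
S_{k,i}&\supseteq S_{k,j}+\Delta_i &&\text{if }\ver(i,j)\in K(k).
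\end{align*}
The last two lines are (F2), split according to whether the middle world is below $m$. Read in unary, this is a left-linear system with regular coefficients. Its least solution is therefore regular, that is, ultimately periodic. Take a common threshold $m'$ and a common period $\rho$.
\qed\end{proof}

\subsection{The Decision Procedure}

Fix a formula $\phi$. A \emph{type} is a set $\ell\subseteq\sub(\phi)$ that omits $\bot$ and contains a subformula $\psi\to\chi$ exactly when $\psi\notin\ell$ or $\chi\in\ell$. A sequence of types $\ell_0,\ell_1,\dots$ provides the hypotheses $k\,*_j(s,\chi)$ for all $\term{s}{j}\chi\in\ell_k$. The sequence is \emph{correct at $l$} if for every $\term{t}{i}\psi\in\sub(\phi)$:
\begin{description}
\item[(C1)] if $\term{t}{i}\psi\in\ell_k$ and $kR_il$, then $\psi\in\ell_l$;
\item[(C2)] if $l\,*_i(t,\psi)$ is derivable over $\N$ from the hypotheses, then $\term{t}{i}\psi\in\ell_l$.
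\end{description}
Since edges never go backwards, correctness at $l$ depends only on $\ell_0,\dots,\ell_l$.

\begin{lemma}\label{lem:sequence}
The formula $\phi$ is satisfiable iff some infinite sequence of types with $\phi\in\ell_0$ is correct everywhere.
\end{lemma}

\begin{proof}
Suppose that $\phi$ is true at a normal world $w_0$. Choose an infinite $R_d$-path from $w_0$, and let $\ell_k$ be the set of subformulas true at $w_k$. Lemma \ref{lem:least} gives (C1). For (C2), we show by induction on derivations that if $l\,*_i(t,\psi)$ is derivable, then $w_l\models\term{t}{i}\psi$. Each step follows from proposition \ref{prp:complete} and lemma \ref{lem:least}. For instance, if (Dis) is applied along $kR_jl$, then $\ver(i,j)\in K(w_k)$, so $w_k\models\term{!t}{j}\term{t}{i}\psi$, and $w_kR_jw_l$.

Conversely, take a correct sequence. On $\N$, let the evidence consist of the derivable expressions, and make $p$ true at $l$ iff $p\in\ell_l$. By induction on $\psi\in\sub(\phi)$, we have $l\models\psi$ iff $\psi\in\ell_l$. Indeed, a formula $\term{t}{i}\chi$ in $\ell_l$ is true by its hypothesis and (C1), and one outside $\ell_l$ lacks evidence by (C2).
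\qed\end{proof}

\begin{theorem}\label{thm:nexp}
If $|D\setminus F|\le1$ and $\cs\in\PT$ is locally appropriate, then satisfiability for $(J^n_{D,F,V,C})_\cs$ is in \NEXP.
\end{theorem}

\begin{proof}
Let $\Phi$ be the union of the sets $\Phi_\sigma$ of lemma \ref{lem:shapes}. It is computable in exponential time, and in (C2) we may restrict all derivations to pairs in $\Phi$. We do so throughout the proof.

If $D\subseteq F$, seriality demands no new worlds. Lemmas \ref{lem:least} and \ref{lem:sequence} then hold, with the same proofs, for the least frame on one normal world. It is enough to guess one type and check it.

Now let $D\setminus F=\{d\}$. The data of lemma \ref{lem:periodic} are constants of the logic. Call agent $i$ \emph{persistent} if $\ver(i,j)\in K(m)$ for some $j$ with $1\in\Delta_j$. Given a sequence of types, let $E_l\subseteq[n]\times\Phi$ be the set of expressions derivable at $l$. For $l\ge m$, let $P_l$ be the part of $E_l$ that belongs to persistent agents, and let
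\[ B_l=\{\psi\mid \term{t}{i}\psi\in\ell_k\text{ for some $t$, $i$, $k$ with }m\le k\le l\text{ and }2\in\Delta_i\}. \]
Both sets can only grow with $l$, the first by (Dis). The \emph{state} at $l\ge m'$ is $(l\bmod\rho,\ell_l,P_l,B_l)$.

We claim that, once $\ell_0,\dots,\ell_{m-1}$ are fixed, the state at $l$ and the type $\ell_{l+1}$ determine both the state at $l+1$ and whether the sequence is correct at $l+1$. Consider the edges that enter $l+1$.
\begin{itemize}
\item The edges from worlds $k<m$ are determined by $l\bmod\rho$. The sets $\ell_k$ and $E_k$ are fixed. Hence so are the formulas that these edges demand in (C1) and the expressions that they supply through (Dis).
\item The edges from worlds $k$ with $m\le k\le l$ are described by parts 2 and 3 of lemma \ref{lem:periodic}. They demand exactly the formulas in $B_l$ and the formulas $\psi$ with $\term{t}{i}\psi\in\ell_l$ and $1\in\Delta_i$. They supply exactly $P_m\cup\dots\cup P_l=P_l$.
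\item The loops at $l+1$ make demands that depend only on $\ell_{l+1}$, and supply nothing new.
\end{itemize}
The set $E_{l+1}$ is the closure of the supplied expressions and the hypotheses from $\ell_{l+1}$ under the rules other than (Dis). These rules are the same at all worlds from $m$ on. This proves the claim.

Along one sequence, the pair $(P_l,B_l)$ takes at most $n|\Phi|+|\phi|+1$ values. So at most $Q=\rho\,2^{|\phi|}(n|\Phi|+|\phi|+1)$ states occur in it. The algorithm guesses $\ell_0,\dots,\ell_N$, where $N\le m'+Q$, and computes $E_0,\dots,E_N$ by saturation. It accepts if $\phi\in\ell_0$, the sequence is correct up to $N$, and the state at $N$ equals the state at some $l$ with $m'\le l<N$. This takes exponential time.

An infinite correct sequence with $\phi\in\ell_0$ has an accepted prefix, by the pigeonhole principle. Conversely, by the claim, an accepted sequence stays correct when $\ell_{l+1},\dots,\ell_N$ is repeated forever. Lemma \ref{lem:sequence} completes the proof.
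\qed\end{proof}

\section{Complexity Jumps}\label{sec:jumps}

We specify each logic below by its parameters and the sets $K_i$. The results hold for every locally appropriate specification with exactly these sets, provided that it is in \PT\ when an upper bound is claimed. One such specification assigns a separate constant to each scheme.

Fix a justification variable $x$ and write $\Box_i\psi$ for $\term{x}{i}\psi$. As in the reductions of \cite{Ach14}, this behaves as an ordinary modality in a model where $\A_i(x,\psi)=W$ for all $\psi$. For propositional variables $\bar p$ and propositional formulas $\bar f$, let
\[ \mathit{next}(\bar p,\bar f)=\bigwedge_b\big((f_b\to\Box_1p_b)\wedge(\neg f_b\to\Box_1\neg p_b)\big). \]

\subsection{One Agent}

Let $\J_1$ have $n=1$, $D=\{1\}$, $V=\{(1,1)\}$, $F=C=\emptyset$ and $K_1=\emptyset$. This is \jdf\ with a constant specification of \jd: the agent is introspective, but has no justification for that. In its least frame $\N$ we have $K(k)=\emptyset$ for $k\ge1$, and
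\begin{equation}\label{eq:line}
R_1=\{(k,k+1)\mid k\in\nat\}\cup\{(0,l)\mid l\ge1\}.
\end{equation}
Thus $\Box_1$ means ``at all later times'' at the normal world, and ``at the next time'' elsewhere.

\begin{theorem}\label{thm:one}
If $\cs\in\PT$, then satisfiability for $\J_1$ is \PSPACE-complete.
\end{theorem}

\begin{proof}
Over $\N$, the rule (Dis) applies only from the world $0$. So correctness at $l\ge1$ is a condition on $(\ell_0,\ell_{l-1},\ell_l)$ that does not depend on $l$. It can be tested in polynomial space: for (C2), go through the sets $\Phi_\sigma$ one at a time and saturate on the worlds $0$ and $l$. The same goes for correctness at $0$. By lemma \ref{lem:sequence}, it suffices to guess a correct $\ell_0\ni\phi$ and then $2^{|\phi|}+1$ further types, testing each in turn, since two of them must be equal. Savitch's theorem gives the upper bound.

For hardness, take a deterministic polynomial-space machine and an input. We may assume that the machine halts in fewer than $2^k$ steps, for a polynomially large $k$, and then idles. Let $\bar p$ encode a configuration and a $k$-bit clock. There are formulas $\bar f$ of polynomial size for the following update: if the clock is at its maximum, go to clock $0$ and the initial configuration; otherwise increment the clock and perform one step. Let $\mathit{acc}$ say that if the clock is at its maximum, then the configuration is accepting. Consider
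\[ \Box_1(\mathit{acc}\wedge\mathit{next}(\bar p,\bar f)). \]
If the machine accepts, write its periodically restarted run on the worlds $1,2,\dots$ of $\N$, and let all evidence sets be $\nat$. Then the formula is true at $0$.

Conversely, let it be true at a normal world $w_0$, and take an infinite $R_1$-path from $w_0$. By (F2), all later worlds of the path satisfy $\mathit{acc}\wedge\mathit{next}(\bar p,\bar f)$. Whatever values $\bar p$ has at $w_1$, the clock reaches its maximum. A full run from the initial configuration follows, and it accepts by $\mathit{acc}$.
\qed\end{proof}

\subsection{Two Agents}

Let $\J_2$ have $n=2$, $D=\{1\}$, $F=C=\emptyset$, and
\[ V=\{(1,1),(1,2),(2,1)\},\qquad K_1=K_2=\{\ver(1,2),\ver(2,1)\}. \]
Again only $\ver(1,1)$ lacks a constant. In the least frame $\N$, the relation $R_1$ is given by (\ref{eq:line}), $R_2=\emptyset$, and $K(k)=K_1$ for $k\ge1$. Agent 2 will keep a record of all the justifications that agent 1 has had along a path. The idea of using justifications as a memory of exponential size is from \cite{Ach15}.

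\begin{theorem}\label{thm:two}
If $\cs\in\PT$, then satisfiability for $\J_2$ is \NEXP-complete.
\end{theorem}

\begin{proof}
Theorem \ref{thm:nexp} gives the upper bound. We reduce from succinct CNF satisfiability, which is \NEXP-complete \cite{PY86}. The clauses of a CNF are numbered by all bit strings of a given length. A literal is a string $a=a_0\cdots a_m$, where $a_0$ is the sign, and $-a$ denotes the opposite literal. The input is a circuit that decides whether a given literal occurs in a given clause.

Take propositional variables $\bar\kappa$ for a clause number and $\lambda_0,\dots,\lambda_m$ for a literal. We call the value of $\bar\lambda$ at a world the literal \emph{chosen} there. Using extra variables for the gates, write a propositional formula $\theta$ which says that the circuit is evaluated correctly on $\bar\kappa,\bar\lambda$ and accepts. Let $\bar f$ increment $\bar\kappa$ cyclically. Put $\lambda_0'=\neg\lambda_0$, and $\lambda'_b=\lambda_b$ for $b\ge1$. With new propositional variables $p_b^0,p_b^1,q_b$ and new justification variables $y_b,z_b$, let $\mathit{store}$ be the conjunction, over $0\le b\le m$, of
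\begin{align*}
\lambda_b&\to\term{y_b}{1}p_b^1, & \lambda'_b&\to\term{z_b}{1}(p_b^1\to q_b),\\
\neg\lambda_b&\to\term{y_b}{1}p_b^0, & \neg\lambda'_b&\to\term{z_b}{1}(p_b^0\to q_b).
\end{align*}

Internalizing two propositional proofs gives fixed terms $\mathsf{pair}$ and $\mathsf{prod}$, built from constants by application. At every world they justify for agent 1 all instances, respectively, of
\[ \alpha\to(\beta\to\alpha\wedge\beta)\quad\text{and}\quad(\alpha\to\alpha')\to((\beta\to\beta')\to(\alpha\wedge\beta\to\alpha'\wedge\beta')). \]
Define $s_0=y_0$, $s_b=\mathsf{pair}\cdot s_{b-1}\cdot y_b$, $s'_0=z_0$ and $s'_b=\mathsf{prod}\cdot s'_{b-1}\cdot z_b$. Put $s=s_m$, $s'=s'_m$, $q=\bigwedge_bq_b$ and $\pi_a=\bigwedge_bp_b^{a_b}$. A world that satisfies $\mathit{store}$ and chooses $a$ then satisfies
\begin{equation}\label{eq:store}
\term{s}{1}\pi_a\qquad\text{and}\qquad\term{s'}{1}(\pi_{-a}\to q).
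\end{equation}
Let $c$ be a constant that justifies for agent 2 the Application scheme of agent 1. The reduction outputs $\phi$, where
\begin{align*}
\mathit{clash}&=\term{[c\cdot{!s'}\cdot{!s}]}{2}\term{[s'\cdot s]}{1}q,\\
\phi&=\Box_1\big(\mathit{next}(\bar\kappa,\bar f)\wedge\theta\wedge\mathit{store}\wedge\neg\mathit{clash}\big).
\end{align*}

Suppose that $\phi$ is true at a normal world $w_0$, and take an infinite $R_1$-path from $w_0$. By (F2), each $w_k$ with $k\ge1$ satisfies the four conjuncts. So a literal is chosen from every clause. Assume that $w_k$ chooses $a$ and $w_l$ chooses $-a$. By (\ref{eq:store}) and $\ver(1,2)$,
\[ w_k\models\term{!s}{2}\term{s}{1}\pi_a\qquad\text{and}\qquad w_l\models\term{!s'}{2}\term{s'}{1}(\pi_a\to q). \]
By $\ver(2,1)$, both formulas stay true along the rest of the path. Then $\mathit{clash}$ holds at the later of the two worlds, which is a contradiction. So no two chosen literals are opposite, and the CNF is satisfiable.

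Conversely, fix a satisfying assignment. We build a model on $\N$. The worlds $k\ge1$ run through the clause numbers cyclically. Each chooses a true literal $a(k)$ of its clause and gives the gates their correct values. All $p_b^0,p_b^1,q_b$ are true everywhere. The evidence is generated by $k\,*_1(x,\psi)$, for all $k$ and $\psi$, together with the expressions for $y_b$ and $z_b$ that $\mathit{store}$ requires at each $k\ge1$. Let $Y_k$ and $Z_k$ be the sets of formulas that are assigned at $k$ to the $y_b$ and to the $z_b$, respectively. Thus $Y_0=Z_0=\emptyset$. To see that $\phi$ holds at $0$, it remains to show that $\mathit{clash}$ has no evidence anywhere.

Suppose that it has. Trace the derivation back through (Dis), (App) and (Ver), noting that $(1,2)$ is the only pair of $V$ that ends in $2$. We obtain derivable expressions $k\,*_1(s,\alpha)$ and $l\,*_1(s',\beta)$ such that
\[ \term{s'}{1}\beta\to(\term{s}{1}\alpha\to\term{[s'\cdot s]}{1}q) \]
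is justified by $c$, and so is an axiom. Let $\psi^\circ$ be $\psi$ with all prefixes $\term{t}{i}{}$ erased. This operation turns axioms into tautologies, so $q$ follows classically from $\alpha^\circ$ and $\beta^\circ$.

A derivation of $k\,*_1(s,\alpha)$ uses only hypotheses for the $y_b$, and (Ax), (App) and (Dis) for agent 1. Since $R_2=\emptyset$, such a use of (Dis) must start at the world $0$, where $Y_0=\emptyset$. By induction on the derivation, $\alpha^\circ$ therefore follows classically from $Y_k$. In the same way $\beta^\circ$ follows from $Z_l$. Hence $q$ follows from $Y_k\cup Z_l$.

This requires $l\ge1$. It also requires the antecedent of each implication in $Z_l$ to belong to $Y_k$. Otherwise, we could make that antecedent and the corresponding $q_b$ false, and all other variables true. So $k\geq 1$ and $a(k)=-a(l)$, which is impossible for two true literals.
\qed\end{proof}

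\subsection{Undecidable Logics}

We now name the agents by the elements of the group $G=\Z_2^2$, writing $\go=(0,0)$, $\gh=(1,0)$ and $\gv=(0,1)$. The logic $\J_4$ has these four agents, with $D=G$, $V=G^2$, $F=C=\emptyset$, and
\begin{equation}\label{eq:know}
K_g=\{\,\ver(g+\gh+\gv,\ g+\gh),\ \ \ver(g+\gv,\ g+\gh+\gv)\,\}.
\end{equation}
The logic $\J_5$ has one more agent, $e$, with
\[ D=\{\go,e\},\quad F=\emptyset,\quad V=G^2,\quad C=\{(g,e)\mid g\in G,\ g\ne\go\},\quad K_e=\emptyset. \]
In $\J_5$, the set $K_g$ consists of the two schemes in (\ref{eq:know}) and of $\con(\nu(g),e)$, where
\[ \nu(\go)=\gh,\qquad\nu(\gh)=\nu(\gv)=\gh+\gv,\qquad\nu(\gh+\gv)=\gv. \]

The plan is to walk through a square row by row, reversing direction after each row. Seriality supplies the walk, and the schemes in (\ref{eq:know}) then join each point to the one above it. Matching consecutive segments of a path in mirror order is a familiar source of undecidability in dynamic logic with context-free programs \cite{HPS83}; see also \cite{BGM98} on grammar logics. Here it arises from Verification alone.

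\begin{theorem}\label{thm:undec}
Derivability in $\J_4$ and in $\J_5$ is undecidable, even for formulas in which the only term is one justification variable.
\end{theorem}

\begin{proof}
A domino system is a finite set $T$ with relations $H,U\subseteq T^2$. A tiling assigns elements of $T$ to points so that $H$ holds from each point to its right neighbour and $U$ holds from each point to its upper neighbour. It is undecidable whether a given system tiles $\Z^2$ \cite{Ber66}. By compactness, it does so iff it tiles arbitrarily large squares.

Let $H_g=H$ for $g\in\{\go,\gh\}$, and $H_g=H^{-1}$ otherwise. Take a variable $p_\tau$ for each $\tau\in T$, and define
\begin{align*}
\psi_g&=\bigwedge_{\tau\ne\tau'}\neg(p_\tau\wedge p_{\tau'})\ \wedge\ \bigwedge_\tau\Big(p_\tau\to\big(\Box_{g+\gh}\bigvee_{\tau H_g\tau'}p_{\tau'}\big)\wedge\big(\Box_{g+\gv}\bigvee_{\tau U\tau'}p_{\tau'}\big)\Big),\\
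\phi&=\big(\Box_\go\bigvee_\tau p_\tau\big)\ \wedge\ \bigwedge_{g\in G}\Box_g\psi_g.
\end{align*}
We show that, in either logic, $\phi$ is satisfiable iff the system tiles $\Z^2$. By proposition \ref{prp:complete}, this proves the theorem.

For $z=(a,b)\in\Z^2$, let $\bar z\in G$ be its residue modulo 2. Let $\eta z=(a+(-1)^b,b)$ be the next point of its row, and let $\upsilon z=(a,b+1)$ be the point above it. The points $z,\eta z,\upsilon z,\upsilon\eta z$ have the four residues $\bar z,\bar z+\gh,\bar z+\gv,\bar z+\gh+\gv$. Since adjacent rows run in opposite directions,
\begin{equation}\label{eq:square}
\eta\upsilon\eta z=\upsilon z.
\end{equation}

\emph{From a tiling to a model.} Let $W=\Z^2\cup\{r\}$, with $K(r)=I$ and $K(z)=K_{\bar z}$. Write $R_i(u)$ for the set of $R_i$-successors of $u$. For $g\in G$:
\begin{itemize}
\item $R_g(z)$ consists of the one point of residue $g$ among $z,\eta z,\upsilon z,\upsilon\eta z$;
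\item $R_g(r)$ consists of all points of residue $g$ and, if $g\ne\go$, of $r$ itself.
\end{itemize}
For $\J_5$, also let $R_e(z)=R_{\nu(\bar z)}(z)$ and $R_e(r)=\{r\}$.

All relations are serial, and (F3) holds by the definition of $R_e$. Condition (F4) holds because $K_e=\emptyset$ and every $R_g$-edge ends at $r$ or at a point of residue $g$. Condition (F2) holds at $r$ because the endpoint of every $R_g$-edge belongs to $R_g(r)$. At a point $z$ of residue $g$ there are two compositions to check, one for each scheme in (\ref{eq:know}):
\[ z\ R_{g+\gh}\ \eta z\ R_{g+\gh+\gv}\ \upsilon\eta z\qquad\text{and}\qquad z\ R_{g+\gh+\gv}\ \upsilon\eta z\ R_{g+\gv}\ \eta\upsilon\eta z. \]
The first ends in $R_{g+\gh+\gv}(z)$, and by (\ref{eq:square}) the second ends in $R_{g+\gv}(z)$. So we have a frame.

Let all evidence sets be $W$. Make $p_\tau$ true exactly at the points that carry the tile $\tau$. Then $\psi_g$ holds at all points of residue $g$. It also holds at $r$, where no $p_\tau$ is true. Since $r\notin R_\go(r)$, the normal world $r$ satisfies $\phi$.

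\emph{From a model to a tiling.} Let $\phi$ be true at a normal world $r$, and let $N$ be odd. Walk through $\{0,\dots,N\}^2$, starting at $(0,0)$, by applying $\eta$ within a row and $\upsilon$ at its end. The residues change in the following ways only:
\[ \go\to\gh,\quad\gh\to\go,\quad\gh\to\gh+\gv,\quad\gh+\gv\to\gv,\quad\gv\to\gh+\gv,\quad\gv\to\go. \]
So a residue $g$ is always followed by $\go$ or by $\nu(g)$.

We assign a world $w(z)$ to each point of the walk, and write $z\Rightarrow z'$ for $w(z)R_{\bar z'}w(z')$. Let $w(0,0)$ be an $R_\go$-successor of $r$. For a step from $z$ to $z'$, choose $w(z')$ so that $z\Rightarrow z'$. Each $w(z)$ is thus entered by an $R_{\bar z}$-edge, and (F4) gives
\begin{equation}\label{eq:force}
K_{\bar z}\subseteq K(w(z)).
\end{equation}
If $\bar z'\in D$, the choice is possible by seriality. Otherwise we are in $\J_5$ and $\bar z'=\nu(\bar z)$. Then any $R_e$-successor of $w(z)$ will do, by (\ref{eq:force}) and (F3).

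Since $r$ is normal and $V=G^2$, induction along the walk with (F2) gives $rR_{\bar z}w(z)$ for all $z$. Hence $w(z)\models\psi_{\bar z}$. The first world satisfies some $p_\tau$, and $\psi_{\bar z}$ passes this property along each step. So each $w(z)$ satisfies exactly one $p_\tau$, and we place that tile at $z$. Horizontal neighbours are consecutive in the walk, so their tiles respect $H$.

For $U$, it suffices to show that $z\Rightarrow\upsilon z$ for every $z$ below the top row. We use induction on the distance from $z$ to the end of its row. At the end of the row, this is a step of the walk. Otherwise let $g=\bar z$. We have $z\Rightarrow\eta z$ by the walk, and $\eta z\Rightarrow\upsilon\eta z$ by the induction hypothesis. By (\ref{eq:force}), the scheme $\ver(g+\gh+\gv,g+\gh)$ is in force at $w(z)$, so (F2) gives $z\Rightarrow\upsilon\eta z$. By (\ref{eq:square}), $\upsilon\eta z\Rightarrow\upsilon z$ is a step of the walk in the next row. The scheme $\ver(g+\gv,g+\gh+\gv)$ now gives $z\Rightarrow\upsilon z$. Thus the square is tiled, and $N$ was arbitrarily large.
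\qed\end{proof}

Theorems \ref{thm:nexp} and \ref{thm:undec} locate the jump exactly in terms of consistent agents.

\begin{corollary}
Let $k\in\nat$. All logics $(J^n_{D,F,V,C})_\cs$ with $|D|\le k$ and a locally appropriate $\cs\in\PT$ are decidable if and only if $k\le1$.
\end{corollary}

We have not determined the least \emph{total} number of agents in an undecidable logic of this kind. By the same two theorems, it is two, three or four.

\end{document}
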